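\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\qed}{\hfill$\square$\par\medskip}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rmk}[theo]{Remark}

\begin{document}

\title{\Large\bf Loss of the Lipschitz Bound at Typical Points in Score-based
Generative Models: Sharp Onset Time and Dimension Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mooney, Wang, Xin and Yu showed that a Lipschitz bound on the score of the data
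propagates along the Ornstein--Uhlenbeck flow up to an explicit time $T^*$, and
can be lost at $T^*$. In their example the loss takes place at spatial infinity.
We show that in high dimension it can take place at typical points, as soon as
$T^*$ has passed. Given any two-sided bound on the log-Hessian of the data and
any $T^*<a<b$, we construct data on $\R^n$ with Gaussian tails such that, at every
time in $[a,b]$, the log-Hessian at the current sample has norm at least
$c\sqrt n$ with probability $0.99$. For other such data, it reaches $cn$ along
$99\%$ of the sample paths. The time $T^*$ and both powers of $n$ are optimal.
More precisely, for $1\le\lambda\le cn$, the largest possible expected time spent
above level $\lambda$ has order $\min\{1,n/\lambda^2\}$. Up to constants, this is
the same as for data with no regularity at all.
\end{abstract}

\section{Introduction}

Score-based generative models (SGM) \cite{Song} turn data into noise by an
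Ornstein--Uhlenbeck (OU) process, and create new samples by reversing that process
\cite{And}. The reversed drift contains the score $\nabla\log p(t,\cdot)$ of the
forward density, whose Lipschitz constant enters many error bounds
\cite{CCL,CLL}. A natural hypothesis, since it concerns the data density $p_0$
alone, is
\begin{equation}\label{smooth}
-L_1I_n\preceq D^2\log p_0\preceq L_0I_n\quad\text{on }\R^n,\qquad L_0,L_1>0 .
\end{equation}
Mooney, Wang, Xin and Yu \cite{MWXY} proved that \eqref{smooth} yields a
dimension-free Lipschitz bound at each time before
\[
T^*=\log(1+1/L_0),
\]
and gave an example in which the bound fails at $T^*$. For later times they
proved a local estimate, of size $n\log n$ in the region where the samples lie,
and based their convergence theorem on it.

Their example and their estimate are far apart. The example is one-dimensional,
and its Hessian is large only at remote points of tiny probability. Taking
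products does not close the gap: for independent coordinates, the Hessian at a
typical point is $O(\log n)$ \cite[Example 3]{JZL}. One could therefore hope that,
under \eqref{smooth}, the Lipschitz bound survives \emph{at typical points} up to
logarithms, at least for some time after $T^*$.

\textbf{Our aim} is to show that this fails on every time interval after $T^*$,
and to determine how far the local estimate of \cite{MWXY} can be improved.

\paragraph{Related work}
Further examples in which the supremum in $x$ of the log-Hessian is large or
infinite appear in \cite{BP,HZ}. Jiao, Zhou and Li \cite{JZL} replaced the
supremum by a bound that holds with probability $1-n^{-4}$, and conjectured that
this bound is polylogarithmic for every absolutely continuous law. The results
closest to ours are those of Wang and Zhang \cite[Proposition A.1]{WZ} and of Gao
and Jiao \cite{GJ}, who disproved the conjecture. They obtain a Hessian of order
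$n$ with probability at least $c/n$ and $c/\sqrt n$ respectively. Gao and Jiao also
show that, for a discrete law, a typical path can meet such a Hessian, and they
prove the distribution-free upper bounds that we use. These examples are built
from point masses, with no dimension-free bound on $D^2\log p_0$, so $T^*$ plays
no role in them. At any given time, the events they exhibit have vanishing
probability.

We share with these works, and with the query lower bound of Xun and Price
\cite{XP}, the use of a large code near its decoding threshold. For diffusion
models this threshold is the collapse transition of \cite{BBBM}. Mixing a code
with a background law appears in \cite{GJ}, and a log-uniform code size appears in
\cite{XP}. Our one-dimensional factor is a variant of the double well in
\cite[Example 3.4]{MWXY}. The new step is to fit a code inside the class
\eqref{smooth} with its threshold arbitrarily close to $T^*$.

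\medskip
\textbf{Our contributions are as follows.}
\begin{itemize}
\item Data satisfying \eqref{smooth} whose Hessian is at least of order $\sqrt n$,
with high probability, at \emph{every} time of a prescribed interval after $T^*$.
Other such data give order $n$ along typical paths.
\item The exact worst-case order of the time spent above each level, and of every
time-averaged moment of the Hessian.
\item A narrow transition: the worst typical size passes from $O(\log n)$ to almost
$\sqrt n$ within a time $O(\log\log n/\log n)$ of $T^*$.
\end{itemize}

Section \ref{sec:prelim} fixes notation and explains the construction. Section
\ref{sec:main} states the Hessian bounds, and Section \ref{sec:conv} relates them
to convergence theory. Quoted results and the longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background and Notation}

The forward process is
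\[
dX_t=-\tfrac12X_t\,dt+dW_t,\qquad X_0\sim p_0,
\]
and $p(t,\cdot)$ is the density of $X_t$. The exact backward process, started from
$p(T,\cdot)$, has the law of $(X_{T-t})_{0\le t\le T}$ \cite{And}. So all
statements below apply to the generated paths as well.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Fix
$L_0,L_1>0$, and let $\cS_n$ be the class of smooth positive probability densities
on $\R^n$ satisfying \eqref{smooth}. We study the random variables
\begin{align*}
\Lambda_t&=\|D^2\log p(t,X_t)\|_2,\\
K_t(\lambda)&=\#\{\text{eigenvalues of }D^2\log p(t,X_t)\text{ that are at least }\lambda\}.
\end{align*}
The potential $q=-\log p-|x|^2/2$ of \cite{MWXY} has $D^2q=-D^2\log p-I_n$. The
notation $u\asymp v$ means that $u/v$ lies between positive constants independent
of $n$ and $\lambda$.

\subsection{Reduction to the Heat Flow and Idea of the Construction}

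Call a compactly supported probability measure $\pi$ \emph{admissible} if it has
a density $e^{|y|^2/2-V(y)}$, where $V$ is convex with values in
$(-\infty,\infty]$. Products of admissible measures are admissible. For $Y\sim\pi$
and an independent standard Brownian motion $B$, put
\[
Y_\tau=Y+B_\tau,\qquad A^\pi_\tau(x)=\Cov(Y\mid Y_\tau=x).
\]
The density of $Y_\tau$ has log-Hessian $\tau^{-2}(A^\pi_\tau-\tau I)$, as one
sees by differentiating the Gaussian kernel.

\begin{lem}\label{lem:reduce}
Let $\sigma^2=L_0^{-1}+L_1^{-1}$ and $\tau(t)=(L_1^{-1}+e^t-1)/\sigma^2$, so that
$\tau(T^*)=1$. Let $\pi$ be admissible on $\R^n$, and let $p_0$ be the density of
$\sigma Y_{\tau(0)}$. Then $p_0\in\cS_n$, the process
$X_t=\sigma e^{-t/2}Y_{\tau(t)}$ is a version of the forward process, and
\begin{equation}\label{hess}
D^2\log p(t,X_t)=\frac{e^t}{\sigma^2\tau^2}\bigl(A^\pi_\tau(Y_\tau)-\tau I_n\bigr),
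\qquad \tau=\tau(t).
\end{equation}
\end{lem}

\textbf{Proof:} For the forward process, $e^{t/2}X_t-X_0$ is a Brownian motion at
time $e^t-1$. This gives the representation and \eqref{hess}. Let
$\tau_0=\tau(0)<1$. The law of $Y$ given $Y_{\tau_0}$ is
$(\tau_0^{-1}-1)$-strongly log-concave. By Proposition \ref{prop:lc}(1),
$0\preceq A^\pi_{\tau_0}\preceq\frac{\tau_0}{1-\tau_0}I_n$. So the eigenvalues of
$D^2\log p_0$ lie between $-1/(\sigma^2\tau_0)=-L_1$ and
$1/(\sigma^2(1-\tau_0))=L_0$. \qed

We thus need admissible measures for which $A^\pi_\tau(Y_\tau)$ is often large when
$\tau$ is only slightly above $1$. A mixture of many clusters in $\R^m$ has a
posterior variance of order $m$ at the noise level where the cluster stops being
identifiable. However, its log-density has sharp creases where two clusters tie,
and these destroy admissibility. We will cut the density down near the creases.
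This costs little mass if the clusters are far from the creases in Euclidean
distance, even though noise makes them hard to tell apart.

A double well provides both properties. Under the density proportional to
$e^{(1-\kappa)y^2/2}$ on $[-\ell,\ell]$, a coordinate lies on the barrier near $0$
with probability roughly $e^{-(1-\kappa)\ell^2/2}$. Noise of variance $\tau$
carries it into the wrong well with probability roughly $e^{-\ell^2/(2\tau)}$. If
$\tau>1$, we can make the second probability much larger than the first. Each of
our clusters is a product of such wells, with a slight preference for one side in
each coordinate.

\section{Sharp Hessian Bounds at Typical Points}\label{sec:main}

\subsection{Before the Blow-up Time}

For $p_0\in\cS_n$ and $t<T^*$, \cite[Theorem 3.1]{MWXY} gives
\begin{equation}\label{before}
-\max\{L_1,1\}\,I_n\preceq D^2\log p(t,\cdot)\preceq
\frac{L_0e^t}{1-L_0(e^t-1)}\,I_n\quad\text{on }\R^n .
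\end{equation}
Hence $\Lambda_t\le C/(T^*-t)$ surely, where $C$ depends only on $L_0$ and $L_1$.

\subsection{After the Blow-up Time}

The following is our main result.

\begin{theo}[Loss of the Hessian Bound at Typical Points]\label{thm:main}
Let $L_0,L_1>0$ and $T^*<a<b<\infty$. There is $c=c(L_0,L_1,a,b)>0$ such that the
following hold for all $n$ and all $1\le\lambda\le cn$.

(1) There is $p_0\in\cS_n$ such that
\begin{align}
\PP\Bigl(K_t(\lambda)>\frac{cn}{\lambda^2}\Bigr)&\ge1-e^{-cn/\lambda^2}
\quad\text{for every }t\in[a,b],\label{every}\\
\PP\Bigl(\max_{a\le t\le b}\Lambda_t\ge\lambda\Bigr)&\ge1-e^{-cn/\lambda}.\label{path}
\end{align}

(2) There is $p_0\in\cS_n$ such that
$\PP(\Lambda_a\ge\lambda)\ge1-e^{-cn/\lambda^{3/2}}$.

In both cases $p_0$ is the convolution of $\mathcal N(0,L_1^{-1}I_n)$ with a law on
$[-1/c,1/c]^n$. If $L_0,L_1,b$ are fixed and $\delta=a-T^*$ is small, one can take
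$c=\exp(-C\delta^{-1}\log(1/\delta))$ with $C=C(L_0,L_1,b)$.
\end{theo}

We prove it in Sections \ref{sec:well}--\ref{sec:tensor}. The event in
\eqref{every} implies $\Lambda_t\ge\lambda$. For $n\ge5/c$, the choices
$\lambda=\sqrt{cn/5}$ and $\lambda=cn/5$ give the two examples in the abstract.

\begin{rmk}\label{rmk:tail}
These data satisfy the hypotheses of the local estimate and the general convergence
theorem of \cite[Corollary 3.7, Theorem 4.4]{MWXY}, uniformly in $n$. Indeed,
$\log p_0+L_1|x|^2/2$ is $L_1\sqrt n/c$-Lipschitz. So $g=-\log p_0-|x|^2/2$ has
$|\nabla g(0)|\le L_1\sqrt n/c$ and
\[
g(x)-g(0)-\nabla g(0)\cdot x\ge-\tfrac12\bigl(1-\tfrac{L_1}2\bigr)|x|^2-4L_1n/c^2 .
\]
\end{rmk}

The matching upper bounds need no smoothness. They follow readily from known
estimates, as we check in Section \ref{sec:upper}.

\begin{prop}\label{prop:upper}
Let $0<a<b<\infty$ and $r\ge2$. There is $C=C(a,b,r)$ such that, for every initial
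law on $\R^n$ and every $\lambda>0$,
\begin{gather}
\int_a^b\bigl(\PP(\Lambda_t\ge\lambda)+\E K_t(\lambda)\bigr)dt\le\frac{Cn}{\lambda^2},
\qquad\PP\Bigl(\max_{a\le t\le b}\Lambda_t\ge\lambda\Bigr)\le\frac{Cn}{\lambda},\label{up1}\\
\int_a^b\E\Lambda_t^r\,dt\le Cn^{r-1},\qquad\E\Lambda_a^r\le Cn^{r-1/2}.\label{up2}
\end{gather}
\end{prop}

Combining \eqref{every} and \eqref{up1} gives the worst case at each level.

\begin{cor}\label{cor:law}
Let $T^*<a<b<\infty$. For $1\le\lambda\le cn$,
\[
\sup_{p_0\in\cS_n}\int_a^b\PP(\Lambda_t\ge\lambda)\,dt\asymp\min\Bigl\{1,\frac n{\lambda^2}\Bigr\},
\qquad
\sup_{p_0\in\cS_n}\int_a^b\E K_t(\lambda)\,dt\asymp\frac n{\lambda^2}.
\]
The suprema over all probability measures have the same orders.
\end{cor}

\subsection{Near the Blow-up Time}

The dependence of $c$ on $a-T^*$ shows that the transition is abrupt.

\begin{cor}\label{cor:window}
Fix $b>T^*$ and $0<\gamma<1/2$. There is $C$ such that the following holds for
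large $n$, with $\delta_n=C\log\log n/\log n$. Every $p_0\in\cS_n$ has
$\Lambda_t\le\log n$ for $t\le T^*-\delta_n$, while some $p_0\in\cS_n$ has
\[
\PP(\Lambda_t\ge n^{1/2-\gamma})\ge1-e^{-n^\gamma}
\quad\text{for every }t\in[T^*+\delta_n,b].
\]
\end{cor}

\textbf{Proof:} The first claim follows from \eqref{before}. If $C$ is large,
Theorem \ref{thm:main} holds for $a=T^*+\delta_n$ with $c\ge n^{-\gamma}$. Take
$\lambda=n^{1/2-\gamma}$. \qed

The example of \cite{MWXY} blows up at $T^*$ itself. In contrast, Theorem
\ref{thm:main}(2) is false for $a=T^*$, by the next result. Its proof is in Section
\ref{sec:crit}.

\begin{prop}\label{prop:crit}
For $r\ge2$ and $p_0\in\cS_n$ we have $\E\Lambda_{T^*}^r\le C(L_0,r)\,n^{r/2}$.
There are $c>0$ and data in $\cS_n$ with $\PP(\Lambda_{T^*}\ge c\log n)\to1$ as
$n\to\infty$.
\end{prop}

\section{Sharp Moment Bounds and Convergence Theory}\label{sec:conv}

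Convergence proofs use the Hessian through its moments along the process. In
\cite[Remark 3.8]{MWXY}, the $r$-th moment is bounded by $O((n\log n)^r)$. We can
now give the optimal order, which depends on the length $T$ of the forward process.

\paragraph{Case I: $T<T^*$}
By \eqref{before}, all moments on $[0,T]$ are bounded independently of $n$.

\paragraph{Case II: $T>T^*$}
Here the order does not depend on how close $T$ is to $T^*$.

\begin{theo}\label{thm:moments}
Fix $T>T^*$ and $r>0$. For large $n$,
\[
\sup_{p_0\in\cS_n}\int_0^T\E\Lambda_t^r\,dt\asymp
\begin{cases}n^{r/2},&r\le2,\\ n^{r-1},&r\ge2,\end{cases}
\qquad\text{and}\qquad
\sup_{p_0\in\cS_n}\E\Lambda_T^r\asymp n^{r-1/2}\ \text{ if }r\ge2 .
\]
The lower bounds are attained by data as in Remark \ref{rmk:tail}.
\end{theo}

\textbf{Proof:} For the upper bounds, use \eqref{before} on $[0,T^*/2]$ and
\eqref{up2} afterwards, with H\"older's inequality if $r<2$. For the lower bounds,
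fix $a\in(T^*,T)$ and apply \eqref{every} on $[a,T]$ with $\lambda=\sqrt n$ and with
$\lambda=cn$. Then apply Theorem \ref{thm:main}(2) at time $T$ with $\lambda=cn$.
\qed

\begin{rmk}
The step count $n^3\log^2n$ in \cite[Theorem 4.4]{MWXY} is the product of a factor
$n$, from the squared length of a Brownian increment, and a factor $(n\log n)^2$,
from $\Lambda_t^2$. By Theorem \ref{thm:moments}, the time average of the second
factor can be lowered to $n$ and no further. An argument that multiplies these two
factors therefore cannot go below $n^2$ once $T>T^*$. The linear bounds of
\cite{BDDD,CDS} avoid this loss by working with the Frobenius norm.
\end{rmk}

\begin{rmk}
The rate in \cite[Theorem 1]{JZL} improves on the linear one when a
high-probability bound for $(1-e^{-t})\Lambda_t$ is $o(\sqrt n)$. Theorem
\ref{thm:main} shows that \eqref{smooth} and Gaussian tails do not imply such a
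bound. This remains so if the bound is required only with probability $1/2$, and
only at one time of $[a,b]$ chosen after seeing $p_0$.
\end{rmk}

\section{Conclusion}

The time $T^*$ of \cite{MWXY} marks the end of dimension-free Lipschitz bounds at
typical points, as well as in the supremum norm. On every later interval, data
with a bounded log-Hessian and Gaussian tails can spend as long at each level of
the Hessian as arbitrary data, up to constants.

\paragraph{Limitation}
We do not determine the worst typical size at the single time $T^*$, which lies
between $\log n$ and $\sqrt n$. At a single time after $T^*$, our moment bounds
match only for $r\ge2$. The constants deteriorate quickly as $a\downarrow T^*$.
Finally, our lower bounds concern the regularity of the exact score. They are not
lower bounds on the output error of a sampler.

\appendix

\section{Quoted estimates}

\begin{prop}\label{prop:lc}
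Let $\xi$ be a random vector with a log-concave density.

(1) (Brascamp--Lieb \cite{BL}) If the density is $\alpha$-strongly log-concave,
then $\Cov(\xi)\preceq\alpha^{-1}I$.

(2) (Bobkov \cite{Bob}) The Cheeger constant of $\xi$ is at least
$c\Var(|\xi|^2)^{-1/4}$. Hence, by Cheeger's inequality,
$\|\Cov(\xi)\|_2\le C\Var(|\xi|^2)^{1/2}$. Here $c$ and $C$ are absolute.
\end{prop}

The vector $Z_t=(e^{t/2}X_t-X_0)/\sqrt{e^t-1}$ is standard Gaussian. With
$\Sigma_t=\Cov(Z_t\mid X_t)$,
\begin{equation}\label{sigma}
D^2\log p(t,X_t)=(1-e^{-t})^{-1}(\Sigma_t-I_n).
\end{equation}

\begin{prop}[Proposition 5.1 and Section 5.4 of \cite{GJ}]\label{prop:GJ}
For every initial law on $\R^n$ and $0<a<b<\infty$,
\[
\E\|\Sigma_a\|_F^2\le Cn^{3/2},\qquad\int_a^b\E\|\Sigma_t\|_F^2\,dt\le C(a,b)\,n .
\]
\end{prop}

The second bound comes from the classical dissipation of Fisher information; see
also \cite{BDDD,CDS}. We use the inequalities of Hoeffding, Chernoff and McDiarmid
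in their standard forms \cite{BLM}. For Brownian motion in $\R^m$, Gaussian
concentration and L\'evy's maximal inequality give
\begin{equation}\label{gauss}
\PP(|B_1|>2\sqrt m)\le e^{-m/2},\qquad
\PP\Bigl(\max_{s\le\tau}|B_s|>2\sqrt{\tau m}\Bigr)\le2e^{-m/2}.
\end{equation}

\section{Semi-concave truncation of a maximum}

A maximum of smooth functions fails to be semi-concave where two of them cross.
The squared distance to any closed set is semi-concave \cite{CS}, and we use it to
remove these creases.

\begin{lem}\label{lem:crease}
Let $\kappa>0$, and let $\{H_j\}$ be finitely many $C^2$ functions on $\R^m$ with
$D^2H_j\preceq\kappa I_m$, one of which is identically zero. Let $G=\max_jH_j$, and
let $F$ be the closed set where at least two indices attain the maximum. Put
\[
H=\min\Bigl\{G,\ \frac\kappa2\dist(\cdot,F)^2\Bigr\},
\]
with $H=G$ if $F$ is empty. Then $0\le H\le G$, and $H-\kappa|y|^2/2$ is concave.
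\end{lem}

\textbf{Proof:} Clearly $H$ is continuous and $0\le H\le G$. At each point $y$
there is a $C^2$ function $\phi$ with $D^2\phi\preceq\kappa I_m$, $\phi(y)=H(y)$
and $\phi\ge H$ near $y$. If $H(y)=\frac\kappa2\dist(y,F)^2$, which includes the
case $y\in F$, take $\phi=\frac\kappa2|\cdot-z|^2$ with $z$ a nearest point of $F$.
Otherwise $y\notin F$ and $H(y)=G(y)$, so we can take the unique maximal $H_j$.

Thus $H-\kappa|y|^2/2$ is locally touched from above by a concave function at every
point. Suppose that on some segment its difference $u$ from the chord has a
negative minimum. Let $s$ be the first point where this minimum is attained; it is
interior. A concave function touching $u$ from above at $s$ has a local minimum
there, so it is locally constant. Then $u$ is also constant near $s$, which
contradicts the choice of $s$. \qed

\section{Proofs}

\subsection{The One-dimensional Double Well}\label{sec:well}

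Fix $1<\tau_1<\tau_2$. With a large absolute constant $C_0$, set
\[
\kappa=\frac12\Bigl(1-\frac1{\tau_1}\Bigr),\qquad\eps=\frac\kappa{40},\qquad
\ell^2=\frac{C_0}\kappa\log\frac1\kappa,\qquad R=\ell+2\sqrt{\tau_2}.
\]
Since $\kappa<1/2$, we may assume $\ell\ge4$ and $\ell^2\ge1/\kappa$. Let $\mu$ be
the probability measure on $[-\ell,\ell]$ with density proportional to
$e^{(1-\kappa)y^2/2}$, and let $\beta=\mu([-3,3])$. Define
\[
f(y)=\frac y2+\frac1\pi\sin\frac{\pi y}2\quad(|y|\le2),\qquad
f(y)=\operatorname{sign}y\quad(|y|\ge2).
\]
This function is odd and $C^2$, with $0\le f'\le1$ and $|f''|\le1$. The measures
$\mu^{s}=(1+\eps sf)\mu$, $s=\pm1$, are probability measures, and both give mass
$\beta$ to $[-3,3]$.

In this subsection $Y\sim\mu$. Put $f_0=f$ and $f_\tau(x)=\E[f(Y)\mid Y_\tau=x]$.
Then $f_\tau$ is odd. Moreover, $1+\eps sf_\tau$ is the density of
$\mu^s*\mathcal N(0,\tau)$ with respect to $\mu*\mathcal N(0,\tau)$. For $\tau>0$,
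\begin{equation}\label{deriv}
\begin{aligned}
f_\tau'(x)&=\tau^{-1}\Cov(f(Y),Y\mid Y_\tau=x)>0,\\
\partial_\tau f_\tau(x)&=-\tau^{-2}\Cov(f(Y),xY-Y^2/2\mid Y_\tau=x).
\end{aligned}
\end{equation}
Let $\varphi(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]$ and
$I(\tau)=\E\varphi(\eps f_\tau(Y_\tau))\in[0,1]$. By symmetry, the law of
$\log(1+\eps sf_\tau)$ under $\mu^s*\mathcal N(0,\tau)$ does not depend on $s$. It
is supported in $[-1,1]$ and has mean $I(\tau)$.

For $\tau<\tau'$ we have $f_{\tau'}(Y_{\tau'})=\E[f_\tau(Y_\tau)\mid Y_{\tau'}]$.
Since $\varphi''\ge1$,
\begin{equation}\label{loss}
I(\tau)-I(\tau')\ge\frac{\eps^2}2\E\bigl(f_\tau(Y_\tau)-f_{\tau'}(Y_{\tau'})\bigr)^2,
\qquad I(\tau)\ge\frac{\eps^2}2\E f_\tau(Y_\tau)^2 .
\end{equation}
In particular, $I$ is nonincreasing. Finally, set
\begin{gather*}
\rho=I(0)-I(\tau_1),\qquad
g_*=\min\{f_\tau'(x):\ \tau_1\le\tau\le\tau_2,\ |x|\le2R\},\\
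\Gamma=\max\Bigl\{\frac1\kappa,\ \ell,\ \tau_2,\ \frac1\beta,\ \frac1\rho,\ \frac1{g_*},\
\frac1{I(\tau_2)},\ \frac1{I(\tau_1)-I(\tau_2)}\Bigr\}.
\end{gather*}

\begin{lem}\label{lem:well}
If $C_0$ is large enough, then
\begin{equation}\label{key}
\rho\ge2\kappa\beta .
\end{equation}
Moreover $\Gamma\le e^{C\ell^2}$, where $C$ depends only on an upper bound for
$\tau_2$ and a lower bound for $\tau_2-\tau_1$.
\end{lem}

\textbf{Proof:} Integrating over $\ell-1/\ell\le|y|\le\ell$ shows that the
normalizing constant of $\mu$ is at least $2(e\ell)^{-1}e^{(1-\kappa)\ell^2/2}$.
Hence $\beta\le C\ell e^{-(1-\kappa)\ell^2/2}\le1/2$, and $\PP(Y\ge2)\ge1/4$.

Let $v=\E(f(Y)-f_{\tau_1}(Y_{\tau_1}))^2$. If $Y\ge2$ and $Y_{\tau_1}\le0$, then
$f(Y)=1$ and $f_{\tau_1}(Y_{\tau_1})\le0$. Therefore
\[
v\ge\tfrac14\PP(B_{\tau_1}\le-\ell)\ge c\,\ell^{-1}e^{-\ell^2/(2\tau_1)} .
\]
The constants so far are absolute. Since $1-\kappa-1/\tau_1=\kappa$,
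\[
\frac\beta v\le C\ell^2e^{-\kappa\ell^2/2}
=CC_0\,\kappa^{C_0/2-1}\log\frac1\kappa\le\frac\kappa{6400}
\]
for all $\kappa<1/2$, once $C_0$ is large. Now \eqref{loss} gives
$\rho\ge\kappa^2v/3200\ge2\kappa\beta$.

For the bound on $\Gamma$, note first that $\beta\ge3\ell^{-1}e^{-\ell^2/2}$. By
\eqref{key}, this also bounds $\rho$ from below. If $\tau\ge1$ and $|x|\le2R$, the
log-density of $Y$ given $Y_\tau=x$ oscillates by at most $\ell^2+4\ell R$ on
$[-\ell,\ell]$. So this conditional law gives mass at least $e^{-C\ell^2}$ to each
of $[2,\ell]$ and $[-\ell,-2]$. Write the first covariance in \eqref{deriv} as
$\frac12\E(f(Y')-f(Y''))(Y'-Y'')$, for two independent draws from that law. The
integrand is nonnegative, and we obtain $g_*\ge e^{-C\ell^2}$.

For $x\ge1$ and $\tau\in[\tau_1,\tau_2]$ we have $f_\tau(x)\ge g_*$. By \eqref{loss},
\begin{align*}
I(\tau_2)&\ge\tfrac12\eps^2g_*^2\,\PP(Y_{\tau_2}\ge1),\\
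I(\tau_1)-I(\tau_2)&\ge\tfrac12\eps^2g_*^2\,
\PP(1\le Y_{\tau_1}\le2)\,\PP(B_{\tau_2-\tau_1}\le-2).
\end{align*}
Both right sides are at least $e^{-C\ell^2}$. \qed

\begin{rmk}
This is where $t>T^*$ is used. At a noise level $\tau\le1$, the Brascamp--Lieb
inequality gives $v\le\E f'(Y)^2/\kappa\le\beta/\kappa$ for every $\kappa>0$ and
every $\ell$. The argument above needs $v\ge6400\beta/\kappa$.
\end{rmk}

\subsection{Construction of a Block}\label{sec:block}

\begin{prop}\label{prop:block}
Let $c_0=(\eps g_*)^2/30000$. There is an absolute constant $k_0$ such that the
following hold for every $m\ge\Gamma^{k_0}$.

(1) There is an admissible $\pi$ on $[-\ell,\ell]^m$ such that, for $Y\sim\pi$,
\begin{gather*}
\PP\bigl(\|A^\pi_\tau(Y_\tau)\|_2\ge c_0m\bigr)\ge\frac1{400m}
\quad\text{for every }\tau\in[\tau_1,\tau_2],\\
\PP\Bigl(\max_{\tau_1\le\tau\le\tau_2}\|A^\pi_\tau(Y_\tau)\|_2\ge c_0m\Bigr)\ge\frac1{13}.
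\end{gather*}

(2) There is an admissible $\pi$ on $[-\ell,\ell]^m$ such that, for $Y\sim\pi$,
\[
\PP\bigl(\|A^\pi_{\tau_1}(Y_{\tau_1})\|_2\ge c_0m\bigr)\ge\frac1{1400\sqrt m}.
\]
\end{prop}

\textbf{Proof:} Let $\bar\tau=\tau_2$ for part (1) and $\bar\tau=\tau_1$ for part
(2). Throughout, $m$ is large. Each requirement on $m$ asks either that $\sqrt m$
exceed $\Gamma^C\log m$, or that $e^{m/\Gamma^C}$ exceed $(\Gamma m)^C$, with $C$
absolute. As $\Gamma\ge2$, all of them hold for $m\ge\Gamma^{k_0}$.

\medskip
\textbf{Step 1: A random mixture.} Put
\[
r_1=mI(\bar\tau)-3\sqrt m,\qquad r_2=mI(\tau_1)+3\sqrt m,\qquad
\cJ=\mathbb N\cap[e^{r_1},e^{r_2}].
\]
Give $j\in\cJ$ the harmonic weight $w_j=1/(Sj)$, where $S=\sum_{j\in\cJ}1/j$. Since
$|S-(r_2-r_1)|\le1$, we have $1\le S\le2m$, and $S\le7\sqrt m$ in part (2). Also
\begin{equation}\label{weights}
\tfrac12mI(\tau_2)\le\log(1/w_j)\le m\bigl(I(\tau_1)+\rho/4\bigr)\qquad(j\in\cJ).
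\end{equation}

The \emph{code} consists of independent uniform vectors $s^j\in\{-1,1\}^m$,
$j\in\cJ$. We write $\E_s$ for the average over it. Define
\[
\pi_0=\mu^{\otimes m},\qquad\pi_j=\bigotimes_{i=1}^m\mu^{s^j_i},\qquad
\hat\pi=\frac12\Bigl(\pi_0+\sum_{j\in\cJ}w_j\pi_j\Bigr),
\]
and let $\pi_{j,\tau}=\pi_j*\mathcal N(0,\tau I_m)$. Set $H_0\equiv0$ and, for
$j\in\cJ$,
\[
H_j(\tau,x)=\log w_j+\sum_{i=1}^m\log\bigl(1+\eps s^j_if_\tau(x_i)\bigr),\qquad
U=1+\sum_{j\in\cJ}e^{H_j}.
\]
Thus $w_j\pi_{j,\tau}=e^{H_j(\tau,\cdot)}\pi_{0,\tau}$. Two facts will be used
repeatedly.
\begin{itemize}
\item[(a)] For fixed $(\tau,x)$ and $j\in\cJ$, we have $\E_se^{H_j(\tau,x)}=w_j$.
\item[(b)] Under $\pi_{j,\tau}$, the function $H_j(\tau,\cdot)-\log w_j$ has the
law of a sum $\Xi_\tau$ of $m$ i.i.d.\ variables in $[-1,1]$ with mean $I(\tau)$.
This law depends neither on $j$ nor on the code.
\end{itemize}

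\textbf{Step 2: An admissible measure close to $\hat\pi$.} In this step write
$H_j(y)=H_j(0,y)$, for $y\in\R^m$. We have
$D^2H_j\preceq2\eps I_m\preceq\kappa I_m$. Let $H$ and $F$ be given by Lemma
\ref{lem:crease} for the indices $\{0\}\cup\cJ$, and put
\[
z=\int e^H\,d\pi_0,\qquad\pi=z^{-1}e^H\pi_0 .
\]
On the cube, the density of $\pi$ is proportional to
$e^{|y|^2/2}e^{H-\kappa|y|^2/2}$. So $\pi$ is admissible. From
$1\le e^H\le U(0,\cdot)$ we get $\hat\pi\ge\frac z2\pi$. We now show that $z$ is
close to $2$.

Let $\theta(y)=\#\{i:|y_i|\le3\}$. For $j\in\cJ$, let $\mathcal G_j$ be the set of
$y$ such that
\[
H_j(y)\ge\rho m/2,\qquad\theta(y)\le2\beta m,\qquad
H_k(y)\le\rho m/4\ \text{ for all }k\ne j .
\]
These sets are disjoint.

\emph{Claim: $H=H_j$ on $\mathcal G_j$.} Let $y\in\mathcal G_j$ and $h=H_j(y)$. By
\eqref{key}, $\theta(y)\le\rho m/\kappa\le2h/\kappa$. Let $|y'-y|^2\le2h/\kappa$. If
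$|y_i|>3$, then $f(y_i')=f(y_i)$ unless $|y_i'-y_i|>1$. For such $i$ we therefore
have $|f(y_i')-f(y_i)|\le|y_i'-y_i|^2$. Using Cauchy--Schwarz on the other
coordinates, we find for every index $k$ that
\begin{align*}
|H_k(y')-H_k(y)|&\le2\eps\sum_i|f(y_i')-f(y_i)|\\
&\le\frac\kappa{20}\Bigl(\sqrt{\theta(y)}\,|y'-y|+|y'-y|^2\Bigr)\le\frac h5 .
\end{align*}
Hence $H_j(y')\ge4h/5>7h/10\ge H_k(y')$ for all $k\ne j$, so $y'\notin F$. It
follows that $\frac\kappa2\dist(y,F)^2\ge h$, which proves the claim.

Let $\Delta=\sum_jw_j\pi_j(\mathcal G_j^c)$. Since $e^H\ge1$ everywhere, the claim
gives
\[
z\ge1+\sum_{j\in\cJ}\int_{\mathcal G_j}(e^{H_j}-1)\,d\pi_0
\ge1+(1-e^{-\rho m/2})(1-\Delta)\ge2-\Delta-e^{-\rho m/2}.
\]
By \eqref{weights}, the first condition in $\mathcal G_j$ can fail only if
$H_j-\log w_j<m(I(0)-\rho/4)$. By (b) and Hoeffding's inequality, this has
$\pi_j$-probability at most $e^{-\rho^2m/32}$. Under $\pi_j$ the count $\theta$ is
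binomial with mean $\beta m$, so the second condition fails with probability at most
$e^{-2\beta^2m}$. By (a) and Markov's inequality over the other codewords, the third
fails with average probability at most $e^{-\rho m/4}$.

Put $\eta=\exp(-m\min\{\rho^2/64,\beta^2\})$. Then $\E_s\Delta\le3\eta^2$. With
probability at least $0.99$ over the code we have $\Delta\le\eta$, and therefore
\begin{equation}\label{close}
\hat\pi=(1-\eta)\pi+\eta\pi'
\quad\text{for a probability measure $\pi'$ on }[-\ell,\ell]^m .
\end{equation}

\textbf{Step 3: Balanced points have large posterior variance.} Call $x$
\emph{balanced} at time $\tau\in[\tau_1,\tau_2]$ if
\[
|x|\le R\sqrt m,\qquad U(\tau,x)\le30,\qquad H_j(\tau,x)\ge-1\ \text{ for some }j\in\cJ .
\]
The posterior under $\hat\pi$ is the mixture of the posteriors under the $\pi_k$,
with weights $\omega_k=e^{H_k}/U$. The $k$-th of these has mean
$\bar y_k=x+\tau\nabla\log\pi_{k,\tau}(x)$. So
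$\bar y_j-\bar y_0=\tau\nabla H_j(\tau,x)$. At least $3m/4$ coordinates of $x$
satisfy $|x_i|\le2R$, and for them $|\partial_iH_j|\ge\eps g_*/2$. The covariance of
the mixture dominates
$\frac12\sum_{k,l}\omega_k\omega_l(\bar y_k-\bar y_l)^{\otimes2}$. Thus, at a
balanced point,
\begin{equation}\label{balanced}
\|A^{\hat\pi}_\tau(x)\|_2\ge\omega_0\omega_j|\bar y_j-\bar y_0|^2
\ge\frac1{900e}\cdot\frac{3m}4\cdot\frac{(\eps g_*)^2}4\ge2c_0m .
\end{equation}

\textbf{Step 4: Balanced points at every time.} For $\tau\in[\tau_1,\bar\tau]$,
define
\[
\chi_\tau=\Bigl(\min\Bigl\{1,\ \max_{j\in\cJ}e^{H_j(\tau,\cdot)}-1,\
10-U(\tau,\cdot)\Bigr\}\Bigr)_+,\qquad\Psi_\tau=\int\chi_\tau\,d\pi_{0,\tau}.
\]
The sets $\{2<e^{H_j}\le6,\ \sum_{k\in\cJ\setminus\{j\}}e^{H_k}\le2\}$, $j\in\cJ$,
are disjoint, and $\chi_\tau=1$ on each. By (a), the condition on the sum holds with
probability at least $1/2$, for fixed $x$ and $s^j$. Changing measure and using (b),
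\[
\E_s\Psi_\tau\ge\frac12\sum_{j\in\cJ}\E_s\pi_{0,\tau}(2<e^{H_j}\le6)
\ge\frac1{12}\,\E\sum_{j\in\cJ}w_j\mathbf 1\{2<w_je^{\Xi_\tau}\le6\}.
\]
The last indicator says that $j\in[u,3u)$, where $u=e^{\Xi_\tau}/(6S)$. By
Chebyshev's inequality, $|\Xi_\tau-mI(\tau)|\le2\sqrt m$ with probability at least
$3/4$. In that case $[u,3u)\subset[e^{r_1},e^{r_2}]$. This interval contains at
least $u$ integers, each of weight at least $1/(3uS)$. Hence
\[
\E_s\Psi_\tau\ge\frac1{48S}.
\]

We need one code that works for all $\tau$. The function $\chi_\tau$ is
$1$-Lipschitz in each $e^{H_j}$, and $\int e^{H_j}d\pi_{0,\tau}=w_j$. So changing
$s^j$ changes $\Psi_\tau$ by at most $2w_j$. By \eqref{weights},
$\sum_jw_j^2\le e^{-mI(\tau_2)/2}$. McDiarmid's inequality shows that
$\Psi_\tau<1/(96S)$ has probability at most
\[
\exp\Bigl(-\frac{e^{mI(\tau_2)/2}}{2(192m)^2}\Bigr).
\]
Take a grid in $[\tau_1,\bar\tau]$ of mesh $(6\ell^2\tau_2m)^{-1}$. With probability
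at least $0.99$ over the code, $\Psi_\tau\ge1/(96S)$ at all grid points.

To pass to other times, let $Y\sim\pi_0$ and let $Z$ be an independent standard
Gaussian vector. By \eqref{deriv},
\[
\Bigl|\frac d{d\tau}f_\tau(Y_i+\sqrt\tau Z_i)\Bigr|\le2\ell^2\tau_2(1+|Z_i|)
\qquad(\tau_1\le\tau\le\tau_2),
\]
where $Y_i$ and $Z_i$ denote coordinates. Suppose $|Z|\le2\sqrt m$. Then
$|Y+\sqrt\tau Z|\le R\sqrt m$, and every function
$\tau\mapsto H_j(\tau,Y+\sqrt\tau Z)$ is $6\ell^2\tau_2m$-Lipschitz. If also
$\chi_{\tau'}(Y+\sqrt{\tau'}Z)>0$ at the grid point $\tau'$ nearest to $\tau$, then
$Y+\sqrt\tau Z$ is balanced at time $\tau$, because $10e<30$. Using \eqref{gauss}
and $\hat\pi\ge\pi_0/2$, we conclude that for $Y\sim\hat\pi$,
\begin{equation}\label{alltimes}
\PP(Y_\tau\text{ is balanced at time }\tau)\ge\frac1{192S}-e^{-m/2}
\quad\text{for all }\tau\in[\tau_1,\bar\tau].
\end{equation}

\textbf{Step 5: Balanced points along the path.} This step concerns part (1) only.
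Let $\cJ'$ be the set of $j\in\cJ$ with
\[
mI(\tau_2)+3\sqrt m<\log(1/w_j)<mI(\tau_1)-3\sqrt m .
\]
The other indices have total weight at most $(12\sqrt m+\log S+2)/S$. This is at most
$0.01$, since $S\ge m(I(\tau_1)-I(\tau_2))$.

Let $j\in\cJ'$ and $Y\sim\pi_j$. By (b), Chebyshev's inequality and \eqref{gauss},
with probability at least $7/9-2e^{-m/2}\ge3/4$ we have
\[
H_j(\tau_1,Y_{\tau_1})>0>H_j(\tau_2,Y_{\tau_2}),\qquad
\max_{\tau\le\tau_2}|Y_\tau|\le R\sqrt m .
\]
By continuity, there is then a first time $\tau_\circ\in(\tau_1,\tau_2)$ with
$H_j(\tau_\circ,Y_{\tau_\circ})=0$. The path and $\tau_\circ$ are independent of the
codewords $s^k$, $k\ne j$. By (a), with conditional probability at least $1/2$ we
have $U(\tau_\circ,Y_{\tau_\circ})\le4$, so that $Y_{\tau_\circ}$ is balanced.

On average over the code, a path started from $\hat\pi$ thus meets a balanced point
with probability at least $\frac12\cdot0.99\cdot\frac34\cdot\frac12>\frac16$. So,
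with probability at least $1/12$ over the code, we have for $Y\sim\hat\pi$
\begin{equation}\label{hit}
\PP(Y_\tau\text{ is balanced at some time }\tau\in[\tau_1,\tau_2])\ge\tfrac1{12}.
\end{equation}

\textbf{Step 6: Transfer from $\hat\pi$ to $\pi$.} Since $1/12>0.02$, we can fix a
code satisfying \eqref{close}, \eqref{alltimes} and, in part (1), \eqref{hit}. Draw
$Y\sim\hat\pi$ through the mixture \eqref{close}. Let $D_\tau(x)$ be the conditional
probability that $\pi'$ was used, given $Y_\tau=x$. The process $D_\tau(Y_\tau)$ is a
continuous backward martingale with mean $\eta$. By Doob's inequality, it stays
below $\sqrt\eta$ on $[\tau_1,\tau_2]$ with probability at least $1-\sqrt\eta$.

The posterior under $\hat\pi$ mixes the posteriors under $\pi$ and $\pi'$, with
weights $1-D_\tau$ and $D_\tau$. Take second moments about the mean of the first
one. The cube has squared diameter $4\ell^2m$, so
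\[
\|A^{\hat\pi}_\tau(x)\|_2\le\|A^\pi_\tau(x)\|_2+4\ell^2mD_\tau(x).
\]
We may assume $4\ell^2\sqrt\eta\le c_0$. By \eqref{balanced},
$\|A^\pi_\tau(x)\|_2\ge c_0m$ at every balanced point with $D_\tau(x)\le\sqrt\eta$.

Finally, by \eqref{close}, starting the path from $\pi$ instead of $\hat\pi$ lowers
the probability of any event by at most $\eta$. The required probabilities are
therefore at least
\[
\frac1{192S}-e^{-m/2}-2\sqrt\eta\ge\frac1{200S}
\qquad\text{and}\qquad\frac1{12}-2\sqrt\eta\ge\frac1{13}.
\]
The bounds on $S$ from Step 1 finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:tensor}

In the notation of Lemma \ref{lem:reduce}, let $\tau_1=\tau(a)>1$ and
$\tau_2=\tau(b)$. Put
\[
C_1=\max\Bigl\{\Gamma^{k_0},\frac{\tau_2+\sigma^2\tau_2^2}{c_0}\Bigr\},\qquad
c=\min\Bigl\{\frac1{25600\,C_1^2},\frac1{\sigma\ell}\Bigr\},\qquad
m=\lceil C_1\lambda\rceil .
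\]
Then $m\le2C_1\lambda\le n$, and $M=\lfloor n/m\rfloor\ge n/(2m)$. Let $Y\in\R^n$
consist of $M$ independent copies of the block from Proposition \ref{prop:block},
followed by independent coordinates uniform on $[-1,1]$. Its law is admissible, so
Lemma \ref{lem:reduce} gives $p_0\in\cS_n$ of the stated form.

The matrix \eqref{hess} is block diagonal, and its blocks are independent. Let
$t\in[a,b]$. A block whose posterior covariance has norm at least $c_0m$ contributes
an eigenvalue of at least $(c_0m-\tau_2)/(\sigma^2\tau_2^2)\ge\lambda$.

For part (1), the number of such blocks at time $t$ is binomial, with mean
\[
\nu\ge\frac M{400m}\ge\frac n{3200\,C_1^2\lambda^2}\ge\frac{8cn}{\lambda^2}.
\]
By Chernoff's inequality it exceeds $\nu/2$ with probability at least
$1-e^{-\nu/8}$. This gives \eqref{every}. The probability that no block contributes
at any time in $[a,b]$ is at most $e^{-M/13}\le e^{-cn/\lambda}$, which gives
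\eqref{path}. For part (2), no block contributes at time $a$ with probability at most
$e^{-M/(1400\sqrt m)}\le e^{-cn/\lambda^{3/2}}$.

If $L_0,L_1,b$ are fixed and $\delta=a-T^*$ is small, then $\kappa$ is comparable to
$\delta$, and $\tau_2-\tau_1$ is bounded below. Lemma \ref{lem:well} gives
$\log(1/c)\le C\ell^2\le C'\delta^{-1}\log(1/\delta)$. All assertions remain true
when $c$ is decreased. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{sec:upper}

Both $\Lambda_t^2$ and $\lambda^2K_t(\lambda)$ are at most
$\|D^2\log p(t,X_t)\|_F^2$. So \eqref{sigma} and Proposition \ref{prop:GJ} give the
first bound in \eqref{up1}, and the case $r=2$ of \eqref{up2}.

For $t\in[a,b]$, let $\zeta_t=\E[|Z_b|^2\mid X_s,\ s\ge t]$. This is a backward
martingale with mean $n$. By the Markov property,
\[
\tr\Cov(X_0\mid X_t)\le\E\bigl[|X_0-e^{b/2}X_b|^2\bigm|X_s,\ s\ge t\bigr]=(e^b-1)\zeta_t .
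\]
Hence $\Lambda_t\le C(1+\zeta_t)$. Doob's inequality and the continuity of
$\Lambda_t$ give the second bound in \eqref{up1}.

By Jensen's inequality, $\E e^{\zeta_t/4}\le2^{n/2}$. Thus
$\PP(\zeta_t>u)\le e^{-u/8}$ for $u\ge4n$. Splitting according to whether
$\zeta_t\le4n$ yields $\E\Lambda_t^r\le Cn^{r-2}\E\Lambda_t^2+C$. This proves
\eqref{up2}. \qed

\subsection{Proof of Proposition \ref{prop:crit}}\label{sec:crit}

Since $e^{T^*}-1=1/L_0$, the law of $X_0$ given $X_{T^*}=x$ has density proportional
to $p_0(y)\exp(-L_0|e^{T^*/2}x-y|^2/2)$. By \eqref{smooth} it is log-concave, and so
is the conditional law of $Z_{T^*}$. Proposition \ref{prop:lc}(2) gives
\[
\|\Sigma_{T^*}\|_2^2\le C\,\E\bigl[(|Z_{T^*}|^2-n)^2\bigm|X_{T^*}\bigr].
\]
By Jensen's inequality,
$\E\|\Sigma_{T^*}\|_2^r\le C^{r/2}\,\E\bigl||Z_{T^*}|^2-n\bigr|^r\le C(r)\,n^{r/2}$.
The upper bound now follows from \eqref{sigma}.

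For the lower bound, let the coordinates of $Y$ be independent, with density
proportional to $e^{y^2/2}$ on $[-\ell,\ell]$, where now $\ell^2=\log n$. This law is
admissible. At $\tau=1$, each coordinate of $Y_\tau$ has density at least
$(2\pi)^{-1/2}e^{-x^2/2}e^{-\ell^2/2}$. It therefore lies in $[-1/\ell,1/\ell]$ with
probability at least $c/\sqrt{n\log n}$. With probability tending to one, some
coordinate does so. Its posterior has density proportional to $e^{xy}$ on
$[-\ell,\ell]$, with $|x|\le1/\ell$, and so has variance at least $e^{-2}\ell^2/3$.
We conclude by \eqref{hess}. \qed

\section{Broader Impact}

This work is theoretical. It identifies which regularity of the score can be
inferred from smoothness of the data, and which must be assumed separately when
guarantees for diffusion models are stated.

\end{document}
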